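# Online Tensor Prediction over an Unknown Social Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online prediction of a user × item × epoch tensor of size $m\times n\times d$ whose ratings evolve by neighbor averaging over a network that the learner never sees. For undirected networks and initial ratings of bounded max-norm, we show that the minimax regret over $T$ rounds is of order $\min\{T,\sqrt{T(n+m\Lambda)}\}$, where
$$\Lambda=\sqrt{\log m\cdot\log\Big(1+\frac{\min\{d,m\}}{\log m}\Big)} .$$
A polynomial-time algorithm attains this rate. We also show that such tensors are $(\beta,\tau)$-decomposable in the Fourier domain with polylogarithmic $\|\beta\|_1$, so the tensor exponentiated gradient algorithm of Pothier, Girson and Aeron is optimal for them up to logarithms. For directed networks the minimax regret grows by only a logarithmic factor, but efficient learners lose a polynomial factor if noisy 3-XOR is hard.

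## I. Introduction

The subject of this paper is sequential prediction of ratings that change under social influence. In each round an adversary names a user $i$, an item $j$ and an epoch $s$. The learner predicts the rating and pays a convex Lipschitz loss. Epochs may be queried in any order. Performance is measured by regret against the best tensor in a comparator class.

Pothier, Girson and Aeron [1] introduced this game. Combining the t-product [2] with the matrix method of [3], they gave an algorithm, OTEG, for tensors whose Fourier slices are $(\beta,\tau)$-decomposable. They tested it on ratings generated by averaging over a social network, which was hidden from the algorithm. They did not ask whether such tensors have small decomposability parameters, or what hiding the network costs. These are our questions.

Static ratings of bounded max-norm can be predicted with regret $\Theta(\sqrt{T(n+m)})$ [5]. For evolving ratings, one can flatten the tensor to an $md\times n$ matrix or treat every graph as an expert. The better of these gives $O(\sqrt{T(n+m\min\{d,m\})})$. We show that the correct factor in place of $\min\{d,m\}$ is $\Lambda$.

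| Number of epochs | Order of $\Lambda$ |
|---|---|
| $d\le \log m$ | $\sqrt d$ |
| $\log^2 m\le d\le m$ | $\sqrt{\log m\,\log d}$ |
| $d\ge m$ | $\log m$ |

Thus a network takes order $m^2$ bits to describe, but adds only $O(\log m)$ degrees of freedom per user, however long the averaging runs. The algorithm never estimates the network.

### A. Relation to existing work

Online matrix completion with side information [7] and opinion learning [8] use a network that is given to the learner. Influence functions with unknown parameters are PAC learnable from observed cascades [9]. To our knowledge, the minimax regret for adversarially chosen single entries under an unknown network has not been determined before.

Spectral filtering [10] shows that the impulse responses of symmetric linear systems lie near a subspace of polylogarithmic dimension. Stein's theory [11] gives time regularity of reversible semigroups in $L^p$ for $1<p<\infty$. Both suggest an upper bound with some power of a logarithm in place of $\Lambda$. Our contribution for undirected networks is the exact order, an efficient algorithm attaining it, and a matching family of graphs.

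We use three existing ideas.

- The log-determinant regularizer is due to Christiano [5]; see also [6]. Encoding side information by feature vectors follows [7].
- Lemma III.1 is a discrete-time form of an inequality known in continuous time as a thermodynamic uncertainty relation [12], [13]. We prove the form we need.
- The reduction from random constraint satisfaction to prediction follows [14], [15].

### B. Organization of the paper

Section II defines the comparator classes. Section III bounds the speed of averaging by entropy. Section IV states the results and derives the algorithm. The remaining proofs are in the Appendix.

### C. Notation

Tensors are calligraphic, and $\mathcal A^{(s)}=\mathcal A(:,:,s)$ is the slice at epoch $s\in\{0,\dots,d-1\}$. We assume $m,d\ge2$. Logarithms are natural unless marked, $L=\log m$, and $\|\cdot\|$ is the Euclidean norm. Implied constants are absolute and have not been optimized.

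## II. Rating tensors generated by a network

### A. Comparator classes

A *network* is a simple undirected graph on $[m]$ without isolated vertices. Its averaging matrix has $P(i,i')=1/\deg(i)$ when $i'$ is a neighbor of $i$, and zero entries elsewhere. This matrix is reversible:
$$\nu(i)P(i,i')=\nu(i')P(i',i),\qquad \nu(i)=\frac{\deg(i)}{\sum_{i'}\deg(i')}\ge m^{-2}.$$

An initial rating matrix $M\in\mathbb R^{m\times n}$ is *admissible* if its max-norm is at most one. This means $M=UV^\top$, where every row of $U$ and $V$ has norm at most one.

**Definition II.1.** Each of the following classes consists of tensors whose initial slice $\mathcal A^{(0)}=M$ is admissible.

- $\mathscr S$: $\ \mathcal A^{(s)}=Q^sM$, where $Q=(I+P)/2$ for some network.
- $\mathscr S_{A}$: $\ \mathcal A^{(s)}=\big(a_sP+\frac{1-a_s}{2}I\big)\mathcal A^{(s-1)}$ for some network and some $a_1,a_2,\ldots\in[0,1]$.
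- $\mathscr S_{\to}$: $\ \mathcal A^{(s)}=P^sM$ for an arbitrary row-stochastic matrix $P$.

All entries lie in $[-1,1]$. Our main class $\mathscr S$ is DeGroot averaging [4] with equal weight on oneself and on one's neighborhood. The class $\mathscr S_A$ is the recursion for Dataset A of [1], with ratings rescaled to $[-1,1]$ and the random innovation replaced by its mean. The class $\mathscr S_\to\supseteq\mathscr S$ allows weighted, directed influence.

### B. Decomposability in the Fourier domain

Let $\omega=e^{2\pi\sqrt{-1}/d}$ and $\widehat{\mathcal A}^{(k)}=\frac1d\sum_s\omega^{-ks}\mathcal A^{(s)}$. Following [1], $\mathcal A$ is *$(\beta,\tau)$-decomposable* if, for every $k$, the matrix
$$\begin{pmatrix}0&\widehat{\mathcal A}^{(k)}\\ \widehat{\mathcal A}^{(k)*}&0\end{pmatrix}$$
is a difference of two positive semidefinite matrices with diagonal entries at most $\beta(k)$ and total trace at most $\tau(k)$.

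For a decomposable class with entries in $[-1,1]$ and $\|\beta\|_1\ge1$, and for $G$-Lipschitz losses, the main theorem of [1] bounds the regret of OTEG by
$$2G\sqrt{T\,\|\beta\|_1\|\tau\|_1\log(2(m+n))}.\tag{1}$$
In our normalization the Fourier loss tensors have entries of modulus at most $G$, as that proof requires.

## III. Entropy and the speed of averaging

In this section $P$ is any stochastic matrix that is reversible for a positive probability vector $\nu$. For a distribution $\mu$ with density $h=\mu/\nu$, write $H(\mu)=\sum_x\nu(x)h(x)\log h(x)$. The density of $\mu P$ is $Ph$, and $0\le H(\mu P)\le H(\mu)$.

**Lemma III.1.** *Let $Q=(I+P)/2$, $\mu_s=\mu_0Q^s$ and $H_s=H(\mu_s)$. For $0\le r<s$,*
$$(s-r)^2\,\|\mu_s-\mu_{s-1}\|_1^2\le 2(H_r-H_s).$$

*Proof.* By continuity we may assume $\mu_0>0$. Let $h_t$ be the density of $\mu_t$. Put $g_r=0$ and $g_t=(t-r)(h_{t-1}-h_t)$ for $t>r$. Then
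$$h_{t+1}=Qh_t,\qquad g_{t+1}=Qg_t+(I-Q)h_t .$$
The function $\Psi(h,g)=h\log h+g^2/(2h)$ is jointly convex. We show that $E_t=\sum_x\nu(x)\Psi(h_t(x),g_t(x))$ does not increase.

Draw $(x,y)$ from the symmetric law $\nu(x)P(x,y)$, and set
$$\bar h=\tfrac{h_t(x)+h_t(y)}2,\qquad \bar g=\tfrac{g_t(x)+g_t(y)}2,\qquad \delta=\tfrac{h_t(x)-h_t(y)}2 .$$
The conditional mean of $(\bar h,\bar g+\delta)$ given $x$ is $(h_{t+1}(x),g_{t+1}(x))$. Exchanging $x$ and $y$ shows that $\mathbb E[\bar g\delta/\bar h]=0$. Jensen's inequality therefore gives
$$E_{t+1}\le\mathbb E\Big[\bar h\log\bar h+\frac{\delta^2}{2\bar h}+\frac{\bar g^2}{2\bar h}\Big].$$
Apply $(1+z)\log(1+z)+(1-z)\log(1-z)\ge z^2$ with $z=\delta/\bar h$. It bounds the sum of the first two terms by the average of $h_t\log h_t$ at $x$ and $y$. Convexity bounds the third by the average of $g_t^2/(2h_t)$. Hence $E_{t+1}\le E_t$.

Finally, $E_r=H_r$, and Cauchy–Schwarz gives $E_s\ge H_s+\frac12\big(\sum_x\nu(x)|g_s(x)|\big)^2$. ∎

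Write $\Delta_s(i)=\|Q^s(i,\cdot)-Q^{s-1}(i,\cdot)\|_1$.

**Corollary III.1.** *For every $i$,*
$$\sum_{s\ge1}s\,\Delta_s(i)^2\le 8\log\frac1{\nu(i)}\qquad\text{and}\qquad\Delta_s(i)^2\le\frac1s .$$

*Proof.* Any nonnegative nonincreasing sequence satisfies
$$\sum_{s\ge1}\frac{H_{\lfloor s/2\rfloor}-H_s}{s}\le H_0,\tag{2}$$
because the decrement $H_{t-1}-H_t$ has coefficient $\sum_{s=t}^{2t-1}1/s\le1$. The first claim follows from Lemma III.1 with $r=\lfloor s/2\rfloor$ and $\mu_0$ the point mass at $i$.

For the second, $Q^s=\mathbb E P^{B_s}$ with $B_s\sim\mathrm{Bin}(s,\frac12)$. The $\ell_1$ distance between the laws of $B_s$ and $B_{s-1}$ is $\mathbb E|2B_s-s|/s\le s^{-1/2}$. ∎

Reversibility is essential. On a directed cycle, the sum in the corollary is at least of order $m$.

For $\mathscr S_A$ we need a variant that allows users to put no weight on their own ratings.

**Lemma III.2.** *For every $i$,*
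$$\sum_{s=2}^{d}\|P^s(i,\cdot)-P^{s-2}(i,\cdot)\|_1\le4(1+\log d)+12\log\frac1{\nu(i)} .$$

## IV. Prediction over an unknown network: Problem set-up and main results

> **The prediction game**
>
> The learner knows $m,n,d,T,G$ and the comparator class. In each round $t=1,\dots,T$:
>
> 1. The adversary names an entry $(i_t,j_t,s_t)$.
> 2. The learner announces $p_t\in[-1,1]$.
> 3. The adversary reveals a convex $G$-Lipschitz function $l_t$, and the learner pays $l_t(p_t)$.

The regret is
$$\sum_t l_t(p_t)-\inf_{\mathcal A}\sum_t l_t(\mathcal A(i_t,j_t,s_t)),$$
with the infimum over the class. Both the network and the initial ratings are thus chosen in hindsight.

**Theorem IV.1 (Main result).** *The minimax regret against $\mathscr S$ is*
$$\Theta\Big(G\min\big\{T,\sqrt{T(n+m\Lambda)}\big\}\Big).$$
*Algorithm 1 attains the upper bound in polynomial time. The lower bound holds for all learners, including randomized and inefficient ones.*

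***Proof outline:*** Each user's influence distribution has $O(\log m)$ relative entropy to spend. If it spends $D$ during one doubling of time, Lemma III.1 lets it travel a distance of about $\sqrt D$. Spreading the budget over $K$ doublings allows distance $\sqrt{K\log m}$. We express this constraint as a trace bound on a positive semidefinite matrix, which the algorithm learns. For the lower bound, we build graphs that spend entropy evenly across time scales and let half the users display arbitrary sign patterns of length $\Omega(\Lambda)$.

The next theorem connects the theory of [1] to its rating model.

**Theorem IV.2.** *The classes $\mathscr S$ and $\mathscr S_A$ are $(\beta,\tau)$-decomposable with*
$$\beta(k)=\min\Big\{1,\frac{20\log(md)}{d\,|\sin(2\pi k/d)|}\Big\},\qquad\tau(k)=(m+n)\beta(k).$$
*With these parameters, OTEG has regret $O\big(G\log(md)\log d\,\sqrt{T(m+n)\log(m+n)}\big)$ against either class.*

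These parameters depend on neither the network nor the weights $a_s$. They concentrate near frequencies $0$ and $d/2$, whereas the experiments in [1] use the same $\beta(k)$ at every frequency.

For directed networks we use a standard average-case assumption; see [15].

**Noisy 3-XOR hypothesis.** Fix $0<\varepsilon<1/2$ and draw $\lfloor N^{3/2-\varepsilon}\rfloor$ independent uniform triples $(i,j,s)\in[N]^3$. No randomized polynomial-time algorithm distinguishes the following labelings with constant advantage:

- independent uniform signs;
- $x_iy_jz_s$ for hidden uniform sign vectors $x,y,z$, with each label flipped independently with probability $1/10$.

**Theorem IV.3.**

(i) *Some learner has regret $O\big(G\sqrt{T(n+m\log m\log d)}\big)$ against $\mathscr S_\to$.*

(ii) *Assume the noisy 3-XOR hypothesis and let $(m,n,d)=(3N,N,N+1)$. For no $\varepsilon>0$ does a polynomial-time learner have expected regret $O(GN^{3/4-\varepsilon}\sqrt T)$ against $\mathscr S_\to$ for all $T$.*

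At these sizes the minimax regret is $GN^{1/2}\sqrt T$ up to logarithms, for $T\ge N$ and either kind of network. Under the hypothesis, it is efficiently attainable only in the undirected case.

### A. A positive semidefinite embedding

Let $\kappa=1+\max\{0,\log(\min\{d,m^5\}/L)\}$, and define
$$w_s=\begin{cases}\sqrt s,&1\le s\le L,\\ s\sqrt{\kappa/L},&L<s\le m^5,\\ s^2,&s>m^5.\end{cases}$$

**Lemma IV.1.** *There is an absolute constant $C_0$ such that, for every network and every user $i$,*
$$1+\sum_{s=1}^{d-1}\Big(\frac1{w_s}+w_s\Delta_s(i)^2\Big)\le C_0\Lambda .$$

Put $\rho_s=\sum_{r=1}^s1/w_r$. Group the epochs into blocks on which $\lfloor\rho_s\rfloor$ is constant, and let $s^\circ$ be the first epoch in the block of $s$. There are at most $1+\rho_{d-1}$ blocks.

Take an orthonormal basis $\{e_{i,r}\}\cup\{y_j\}$ of $\mathbb R^{md+n}$ and define
$$x_{i,s}=e_{i,s^\circ}+\sum_{s^\circ<r\le s}w_r^{-1/2}e_{i,r}.$$
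These features do not depend on the network, and $\|x_{i,s}\|^2=1+\rho_s-\rho_{s^\circ}\le2$. With $R=n+C_0m\Lambda$, let
$$\mathscr W=\big\{W\succeq0:\ \operatorname{Tr}W\le R,\ \ x_{i,s}^\top Wx_{i,s}\le1,\ \ y_j^\top Wy_j\le1\ \text{ for all }i,j,s\big\}.$$
Every $W\in\mathscr W$ satisfies $|x_{i,s}^\top Wy_j|\le1$.

**Lemma IV.2.** *For every $\mathcal A\in\mathscr S$ there is $W\in\mathscr W$ with $\mathcal A(i,j,s)=x_{i,s}^\top Wy_j$ for all $i,j,s$.*

*Proof.* Write $M=UV^\top$. Let $u_{i,s}$ be row $i$ of $Q^sU$, and let $v_j$ be row $j$ of $V$. Then $\|u_{i,s}\|\le1$ and $\|u_{i,s}-u_{i,s-1}\|\le\Delta_s(i)$. Define a linear map $B$ by $By_j=v_j$ and
$$Be_{i,r}=\begin{cases}u_{i,r},&r=r^\circ,\\ \sqrt{w_r}\,(u_{i,r}-u_{i,r-1}),&r\ne r^\circ.\end{cases}$$
Telescoping gives $Bx_{i,s}=u_{i,s}$. Take $W=B^\top B$. Its trace is at most $R$ by Lemma IV.1, and the other requirements are immediate. ∎

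### B. The algorithm

> **Algorithm 1: Prediction over an unknown network**
>
> Set $\eta=\sqrt{R/(6G^2T)}$. For $t=1,\dots,T$:
>
> 1. Let $W_t$ minimize, over $W\in\mathscr W$,
> $$F_t(W)=\eta\sum_{r<t}g_r\,x_{i_r,s_r}^\top Wy_{j_r}-\log\det(I+W).$$
> 2. Receive $(i_t,j_t,s_t)$ and predict $p_t=x_{i_t,s_t}^\top W_ty_{j_t}$.
> 3. Receive $l_t$ and record a subgradient $g_t\in[-G,G]$ at $p_t$.

Two extensions follow from the same proof.

- For $d\le m^5$, the upper bound holds for all stochastic $Q$ with $Q(i,i)\ge\frac12$ that are reversible for some $\nu\ge m^{-c}$, with $C_0$ depending on $c$. This allows edge weights and unknown user-specific self-weights.
- A rank-$r$ matrix with entries in $[-1,1]$ has max-norm at most $\sqrt r$ [16]. Rescaling and clipping the predictions gives regret $O(G\sqrt{rT(n+m\Lambda)})$ for such initial ratings.

## V. Conclusion and future work

We determined the minimax regret for ratings that evolve over a hidden undirected network, and attained it efficiently. For directed networks, the bounds leave a gap between $m\Lambda$ and $m\log m\log d$, and the computational lower bound is conditional. The stubborn users of Dataset B in [1] make the dynamics nonlinear and are not covered here.

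## VI. Appendix

### A. Proof of Lemma IV.1

Since $\log(1+x)\ge x\log2$ on $[0,1]$, we have $\Lambda^2\ge\min\{d,L\}\log2$. In particular, $\Lambda\ge\log 2$. We treat the three ranges of $s$ in turn.

*The range $s\le L$.* By $\Delta_s(i)^2\le1/s$, these terms sum to at most $4\sqrt{\min\{d,L\}}=O(\Lambda)$.

*The range $L<s\le m^5$.* This range contributes only if $d>L$. The sum of $1/s$ over its terms is at most $\kappa$. Corollary III.1 and $\nu(i)\ge m^{-2}$ bound the contribution by
$$\kappa\sqrt{L/\kappa}+16L\sqrt{\kappa/L}=17\sqrt{\kappa L}.$$
If $d\le m$, then $\kappa=O(\log(1+d/L))$. If $d>m$, then $\kappa=O(L)$ and $\log(1+m/L)\ge L/2$. In both cases $\sqrt{\kappa L}=O(\Lambda)$.

*The range $s>m^5$.* On a connected graph, the spectral gap of $P$ is at least the reciprocal of the product of the diameter and the sum of degrees [19, Lemma 1.9]. Applying this to each component, every eigenvalue of $Q$ other than $1$ lies in $[0,1-1/(2m^3)]$. The density of a point mass has $L^2(\nu)$ norm at most $m$. Hence
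$$\Delta_s(i)^2\le m^2e^{-(s-1)/m^3}\le s\,e^{1-s^{2/5}}.$$
This range contributes $O(1)$. ∎

### B. Proof of Theorem IV.1: upper bound

Fix a round $t$. Write $x=x_{i_t,s_t}$, $y=y_{j_t}$ and $q_t(Z)=x^\top Zy$. For $W\in\mathscr W$, put $S=I+W$, so that $x^\top Sx\le3$ and $y^\top Sy\le2$.

The second derivative of $-\log\det(I+W)$ in a symmetric direction $Z$ is
$$\|S^{-1/2}ZS^{-1/2}\|_F^2\ \ge\ \frac{q_t(Z)^2}{(x^\top Sx)(y^\top Sy)}\ \ge\ \frac{q_t(Z)^2}6 .$$
Let $Z_t=W_t-W_{t+1}$. Taylor's formula and first-order optimality give
$$F_t(W_{t+1})-F_t(W_t)\ge\frac{q_t(Z_t)^2}{12},\qquad F_{t+1}(W_t)-F_{t+1}(W_{t+1})\ge\frac{q_t(Z_t)^2}{12}.$$
Adding these yields $\eta g_tq_t(Z_t)\ge q_t(Z_t)^2/6$. Therefore $g_tq_t(Z_t)\le6\eta G^2$.

On $\mathscr W$ we have $0\le\log\det(I+W)\le R$. The follow-the-regularized-leader inequality [18, Lemma 2.3] now gives, for every $W\in\mathscr W$,
$$\sum_tg_t\big(p_t-q_t(W)\big)\le\frac R\eta+\sum_tg_tq_t(Z_t)\le2G\sqrt{6RT}.\tag{3}$$
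Convexity of the losses and Lemma IV.2 turn (3) into the required regret bound. The bound $2GT$ holds trivially.

Each update is a convex program of polynomial size. A feasible solution with objective error $\epsilon$ changes the prediction by at most $\sqrt{12\epsilon}$. Since (3) holds for every sequence $g_t\in[-G,G]$, accuracy $\epsilon=T^{-2}$ suffices. ∎

### C. Proof of Theorem IV.1: lower bound

Call a set of entries *shattered* if, for every choice of signs $\sigma_e$ on it, some $\mathcal A\in\mathscr S$ has $\sigma_e\mathcal A(e)\ge\frac12$ at each of its entries.

Suppose $D\le T$ entries are shattered. Query each at least $\lfloor T/D\rfloor$ times, using losses $l_t(p)=G\xi_tp$ with independent uniform signs $\xi_t$. Every learner has expected loss zero. A sum of $k$ such signs has expected absolute value at least $\sqrt{k/2}$, so the expected regret is at least $\frac G4\sqrt{TD}$.

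Subsets of shattered sets are shattered, so it suffices to shatter $\Omega(\max\{n,m\Lambda\})$ entries. Rank-one sign matrices shatter a row or a column of the initial slice, which gives $n$ or $m$ entries. We may therefore assume that $\Lambda$ exceeds a large constant.

**Lemma VI.1.** *Let $b\ge b_0=144^2$ and $K\ge1$ be integers with $b2^K<d$ and $bK\le\lambda=\frac1{30}\log_2m$. Then $\mathscr S$ shatters at least $mK\sqrt b/420$ entries.*

*Proof.* **Step 1: a graph on which the walk keeps time.** Set $\ell=b(K+2)$, so that $2^\ell\le m^{1/10}$. Let $N$ be the power of two with $m4^{-\ell}/8<N\le m4^{-\ell}/4$. Then $N>m^{4/5}/8$.

A *ladder* consists of cliques $V_0,\dots,V_\ell$ with $|V_l|=2^lN$. Put $\gamma_l=2^{-\lfloor l/b\rfloor}$. For $l<\ell$, split each of $V_l$ and $V_{l+1}$ into $1/\gamma_l$ equal parts, and join corresponding parts completely.

For $l<\ell$, a vertex of $V_l$ has $2\gamma_l|V_l|$ neighbors in the next layer and at most $\gamma_l|V_l|$ in the previous one. Its degree lies between $|V_l|$ and $4|V_l|$. The layer $Y_s$ of the lazy walk is thus a birth-and-death chain, whose forward and backward probabilities satisfy
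$$\gamma_l/4\le\alpha_l\le\gamma_l,\qquad\alpha_l'\le\alpha_l/2 .$$
Add a starting state $-1$, with $\gamma_{-1}=1$, $\alpha_{-1}=\frac12$ and $\alpha'_{-1}=\alpha'_0=0$.

Define $\theta(-1)=0$ and $\theta(l+1)=\theta(l)+\delta_l$, where $\alpha_l\delta_l-\alpha'_l\delta_{l-1}=1$. Induction gives $1/\gamma_l\le\delta_l\le8/\gamma_l$. Summing the lower bounds gives $\theta(l)\ge b(1/\gamma_l-1)$.

Start at $Y_0=-1$, and let $\zeta$ be the hitting time of $\ell$. Then
$$X_s=\theta(Y_{s\wedge\zeta})-(s\wedge\zeta)$$
is a martingale with mean zero. At a state $l<\ell$, the variance of its next increment is at most
$$\alpha_l\delta_l^2+\alpha_l'\delta_{l-1}^2\le96/\gamma_l\le96\big(1+\theta(l)/b\big).$$
Since $\mathbb E\,\theta(Y_{r\wedge\zeta})\le r$, for $s\ge b$ we obtain
$$\mathbb EX_s^2\le96\sum_{r<s}(1+r/b)\le144s^2/b .$$

Put $\epsilon=36/\sqrt b\le\frac14$. If $\zeta\le s\le b2^K$, then $X_s\ge b(2^{K+2}-1)-s\ge2s$. Chebyshev's inequality therefore gives
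$$\Pr\big[\zeta>s\ \text{ and }\ |\theta(Y_s)-s|<\epsilon s\big]\ge\tfrac89\qquad(b\le s\le b2^K).\tag{4}$$

**Step 2: distinguishable epochs.** Let $J=\lceil K\sqrt b/210\rceil\le\ell$. Set $s_1=b$ and $s_{k+1}=\lceil(1+3\epsilon)s_k\rceil$. Since $\epsilon s_k\ge1$, we have $s_{k+1}\le(1+4\epsilon)s_k$, and so
$$s_J\le b\,e^{144K/210}\le b2^K<d .$$
The intervals $I_k=((1-\epsilon)s_k,(1+\epsilon)s_k)$ are disjoint, because $(1-\epsilon)(1+3\epsilon)\ge1+\epsilon$.

**Step 3: arbitrary patterns for half the users.** Make one ladder for each $\sigma\in\{\pm1\}^J$. Together they use at most $2\cdot4^\ell N\le m/2$ vertices. Call the other vertices *followers*.

On layer $l$ of ladder $\sigma$, set $u=\sigma_k$ if $\theta(l)\in I_k$. Set $u=0$ everywhere else. The matrix $M=u\mathbf 1^\top$ is admissible.

Now prescribe a pattern $\sigma$ for each follower. Attach the follower by one edge to layer $V_0$ of ladder $\sigma$. Spread these edges evenly, so that each vertex receives at most $2m/N$ of them.

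Couple the lazy walk from a follower with the chain of Step 1. They can separate only when the walk moves from $V_0$ to a follower, which has probability at most $2m/N^2$ per step. Over $b2^K\le2^\ell\le m^{1/10}$ steps, the total probability is at most $128m^{-1/2}\le\frac19$.

By (4), the walk from a follower $i$ with pattern $\sigma$ sees $u=\sigma_k$ at time $s_k$ with probability at least $\frac79$. Hence $\sigma_k(Q^{s_k}u)(i)\ge\frac59$. The entries $(i,1,s_k)$, for followers $i$ and $k\le J$, are shattered. ∎

It remains to choose $b$ and $K$. Since $\Lambda^2\le d$ and $\Lambda=O(L)$, both $d$ and $m$ are large.

If $d\le4\lambda$, take $K=1$ and $b=\lfloor d/4\rfloor$. Then $K\sqrt b=\Omega(\sqrt d)=\Omega(\Lambda)$.

If $d>4\lambda$, take
$$K=\big\lfloor\min\{\log_2(d/\lambda)-1,\ \lambda/b_0\}\big\rfloor,\qquad b=\lfloor\lambda/K\rfloor .$$
Then $K=\Omega(\log(1+\min\{d,m\}/L))$, so $K\sqrt b\ge\sqrt{K\lambda/2}=\Omega(\Lambda)$.

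Both choices satisfy the hypotheses of Lemma VI.1. This proves Theorem IV.1. ∎

### D. Proofs of Lemma III.2 and Theorem IV.2

*Proof of Lemma III.2.* Let $h_0$ be a positive density, let $h_t=P^{2t}h_0$, and let $H_t$ be the corresponding relative entropy. Put $g_r=0$ and $g_t=(t-r)(h_{t-1}-h_t)$ for $t>r$. We use the convex function $\Phi(h,g)=\sqrt{h^2+g^2}$.

Draw $(x,y)$ from $\nu(x)P(x,y)$. Set $\bar h=Ph_t(y)$, $\bar g=Pg_t(y)$ and $z=h_t(x)/\bar h-1$. The conditional mean of $(\bar h,\bar g+\bar hz)$ given $x$ is $(h_{t+1}(x),g_{t+1}(x))$. Reversibility gives $\mathbb E[z\mid y]=0$.

We have $|\partial_g\Phi|\le1$ and $0\le\partial_g^2\Phi\le1/h$. Jensen's inequality and Taylor's formula give
$$\sum_x\nu\,\Phi(h_{t+1},g_{t+1})\le\sum_x\nu\,\Phi(h_t,g_t)+\mathbb E\big[\bar h\min\{z^2/2,\,2|z|\}\big].$$
For $z\ge-1$,
$$(1+z)\log(1+z)-z\ \ge\ \frac{z^2}{2+2|z|/3}\ \ge\ \tfrac13\min\{z^2/2,\,2|z|\}.$$
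The expectation of $\bar h$ times the left side is the entropy lost from $h_t$ to $Ph_t$, which is at most $H_t-H_{t+1}$. Summing from time $r$ gives
$$\|g_t\|_{L^1(\nu)}\le1+3(H_r-H_t).$$
Taking $r=\lfloor t/2\rfloor$ and using (2),
$$\sum_{t=1}^d\|h_t-h_{t-1}\|_{L^1(\nu)}\le2(1+\log d)+6H_0 .$$
This extends to all densities by continuity. Apply it to the point mass at $i$ and to $P(i,\cdot)$, and add the two bounds. ∎

*Proof of Theorem IV.2.* We treat $\mathscr S_A$, using only that $P$ is reversible with $\nu\ge m^{-2}$. The class $\mathscr S$ is then the case $a_s=1$ with $Q$ in place of $P$.

Write $\mathcal A^{(s)}=U_sV^\top$, where $U_s$ follows the same recursion from $U_0=U$. Let $u_{i,s}$ be row $i$ of $U_s$.

Start a counter at $N_0=0$. Independently at each step $s$, it advances with probability $a_s$, stalls with probability $(1-a_s)/2$, and is killed with probability $(1-a_s)/2$. Then $U_s=\mathbb E[P^{N_s}U]$, where $P^{N_s}$ means $0$ after killing. Stalling and killing are equally likely at each step, so the expected number of stalls before killing is at most one.

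For one realization of the counter, consider the differences between row $i$ of $P^{N_s}U$ and row $i$ of $P^{N_{s-2}}U$, with epochs taken modulo $d$. The differences that span two advances have distinct values of $N_s$, so Lemma III.2 bounds the sum of their norms. Any other nonzero difference wraps around, spans a stall, or spans the killing step. There are at most six of these in expectation, each of norm at most two. Thus
$$\sum_{s\in\mathbb Z_d}\|u_{i,s}-u_{i,s-2}\|\le16+4\log d+24\log m\le40\log(md).$$
The Fourier coefficients $\hat u_{i,k}$ consequently satisfy
$$|1-\omega^{-2k}|\,\|\hat u_{i,k}\|\le40\log(md)/d .$$
Since also $\|\hat u_{i,k}\|\le1$, we have $\|\hat u_{i,k}\|\le\beta(k)$.

After rescaling, $\widehat{\mathcal A}^{(k)}=XY^*$, where all rows of $X$ and $Y$ have squared norm at most $\beta(k)$. With $Z_\pm=\binom{X}{\pm Y}$, the required decomposition is $\frac12Z_+Z_+^*-\frac12Z_-Z_-^*$.

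Finally, $d\,|\sin(2\pi k/d)|\ge4\operatorname{dist}(k,\frac d2\mathbb Z)$ gives $\|\beta\|_1=O(\log(md)\log d)$. Since $\beta(0)=1$, the bound (1) applies. ∎

### E. Proof of Theorem IV.3

(i) Let $q=\lceil\log_2d\rceil$, and let $f=(f_0,\dots,f_{q-1})$ be a tuple of maps $[m]\to[m]$. For $s=2^{k_1}+\dots+2^{k_r}$ with $k_1<\dots<k_r$, define
$$f(i,s)=f_{k_r}\circ\dots\circ f_{k_1}(i),\qquad f(i,0)=i.$$

For each of the $m^{mq}$ tuples, run a copy of Algorithm 1 with a single epoch and $R=m+n$. Give it the queries $(f(i_t,s_t),j_t)$. Combine the copies by exponential weights. Every copy receives the linear loss $p\mapsto g_tp$, where $g_t$ is a subgradient of $l_t$ at the combined prediction $p_t$.

Exponential weights on $E$ experts with losses in $[-G,G]$ has regret at most $G\sqrt{2T\log E}$ [17, Theorem 2.2]. Together with (3), this gives, for every $f$ and every admissible $M$,
$$\sum_tg_t\big(p_t-M(f(i_t,s_t),j_t)\big)\le2G\sqrt{6(m+n)T}+G\sqrt{2Tmq\log m}.\tag{5}$$

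Fix the completed play and any stochastic $P$. Draw all values $f_k(i)\sim P^{2^k}(i,\cdot)$ independently. Each map is used at most once in $f(i,s)$, so $f(i,s)$ has law $P^s(i,\cdot)$. Averaging (5) over $f$ replaces $M(f(i_t,s_t),j_t)$ by $(P^{s_t}M)(i_t,j_t)$. Convexity of the losses finishes the proof.

(ii) We may assume $\varepsilon<1/2$. Given sign vectors $x,y,z$, take two directed paths $(\pm,1)\to\dots\to(\pm,N)$, each ending in a loop. Add users $i\in[N]$, each with the single edge $i\to(x_i,1)$. Set $u(\pm,s)=\pm z_s$, $u(i)=0$ and $M=uy^\top$. The resulting tensor lies in $\mathscr S_\to$ and equals $x_iy_jz_s$ on $[N]^3$.

Feed $T=\lfloor N^{3/2-\varepsilon}\rfloor$ triples with labels $\xi_t$ to the supposed learner, using $l_t(p)=-G\xi_tp$. Its expected regret is $o(GT)$.

The statistic $\Gamma=\frac1T\sum_t\xi_tp_t$ has mean zero under uniform labels, and mean at least $0.8-o(1)$ under planted labels. Accepting with probability $(1+\Gamma)/2$ distinguishes the two cases with advantage $0.4-o(1)$, contrary to the hypothesis. ∎
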